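\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\mP}{\mathcal P}
\newcommand{\mF}{\mathcal F}
\newcommand{\mB}{\mathcal B}
\newcommand{\mC}{\mathcal C}
\newcommand{\conv}{\mathbf{conv}}
\newcommand{\cone}{\mathbf{cone}}
\newcommand{\supp}{\mathbf{supp}}
\newcommand{\spn}{\mathbf{span}}

\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}\newtheorem{definition}{Definition}

\begin{document}

\title{Atomic Sets with Consistent Supports under Concave Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonconvex gauge charges a concave penalty on each coefficient of an atomic decomposition, and may therefore select different atoms than the convex gauge. We determine the finite atomic sets that are \emph{consistent}, in that every vector has a decomposition which is optimal for both gauges. A general atomic set is consistent for all penalties exactly when it obeys a combinatorial shortcut rule. For polyhedral norms, with the vertices of the unit ball as atoms, one penalty decides the matter. Consistency for a single penalty whose slope vanishes at infinity, such as $\ell_{0.99}$, LSP, SCAD or MCP, implies consistency for all penalties. It holds if and only if the atoms are, up to a linear change of variables, a direct sum of edge sets of the graphs $K_n$, $K_{2,n}$ and $K_{1,1,n}$. A decomposition that is optimal for all penalties at once always exists if and only if each summand is one of five polytopes of dimension at most three. As an application, the total variation norm of a connected graph is consistent if and only if the graph is a cactus.
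\end{abstract}

\section{Introduction}
\label{sec:intro}

Gauge penalties promote solutions that are built from a few members of a prescribed set of atoms \cite{crpw}. In this paper, we ask when passing the coefficients through a concave function changes which atoms are used. For a finite set $\mP_0\subset\R^d\setminus\{0\}$ and $\mP=\conv(\mP_0\cup\{0\})$, we compare
\begin{equation}
\kappa_\mP(x)=\min_{c\geq 0}\bigg\{\sum_{p\in\mP_0}c_p:\sum_{p\in\mP_0}c_pp=x\bigg\},
\qquad
r_\mP(x)=\min_{c\geq 0}\bigg\{\sum_{p\in\mP_0}\gamma(c_p):\sum_{p\in\mP_0}c_pp=x\bigg\},
\label{eq:gauges}
\end{equation}
where $\gamma$ is concave and nondecreasing. A feasible $c$ is a \emph{decomposition} of $x$. The minimizers of the two problems are called \emph{$\kappa$-optimal} and \emph{$\gamma$-optimal}.

The nonconvex gauge $r_\mP$ is the regularizer in the reweighted penalized conditional gradient method of Sun and Bach \cite{sunbach}. In their section 4.1 they give three atoms in the plane for which the two problems in \eqref{eq:gauges} have disjoint supports. They also remark that for the $\ell_1$ norm and the one-dimensional total variation (TV) norm, the support does not depend on $\gamma$. These examples leave most cases undecided. The first uses an atom interior to $\mP$, and in the other two the atoms form a signed basis, so there is no choice to make. We ask for all the atomic sets that behave like the latter two.

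\begin{definition}
The set $\mP_0$ is \emph{$\gamma$-consistent} if every $x\in\cone(\mP_0)$ has a decomposition that is both $\kappa$-optimal and $\gamma$-optimal. It is \emph{universal} if every such $x$ has one decomposition that is $\gamma$-optimal for all penalties $\gamma$, including the linear one.
\end{definition}

On a consistent set, the concave penalty only has to break ties in the linear program.

\paragraph{Example.} Take the regular octagon $\mP_0=\{\pm e_1,\pm e_2,(\pm e_1\pm e_2)/\sqrt2\}$, with $\gamma(\xi)=\sqrt\xi$ and $x=(100,1)$. The only $\kappa$-optimal decomposition puts weight $99$ on $e_1$ and $\sqrt2$ on $(e_1+e_2)/\sqrt2$, at a cost of $\sqrt{99}+2^{1/4}>11.1$. The decomposition $100e_1+e_2$ costs $11$, so the octagon is not $\gamma$-consistent. The regular hexagon is also overcomplete, but we will see that it is universal.

\subsection{Related work}

\paragraph{Independence of the sparsity measure.} The closest result we know is due to Gribonval and Nielsen \cite{gribonval}. They show that if $\ell_1$ minimization recovers all $k$-sparse coefficient vectors, then so does every penalty in a class containing the concave ones. This gives agreement on sufficiently sparse $x$. Wang, Xu and Tang \cite{wangxutang} characterize $\ell_q$ recovery on a fixed support and sign pattern, and show that it can fail where $\ell_1$ recovery succeeds. Their necessity proof makes some coefficients so large that perturbing them is almost free, and we borrow this device in Theorem \ref{th:shortcut} and Lemma \ref{lem:large}. We are not aware of an earlier description of the dictionaries for which agreement holds at every $x$.

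\paragraph{Perturbed linear programs.} For fixed data, a small enough perturbation of the objective of a linear program only selects among its solutions \cite{mangasarian}. At the other end of the scale, $\ell_q$ minimization solves the $\ell_0$ problem once $q$ is small enough \cite{peng}. The thresholds in these results may depend on the data, whereas we fix $\gamma$ and let $x$ vary. The description of $\ell_1$-optimal supports by the polar polytope is standard; see \cite{plumbley}.

\paragraph{Matrices and couplings.} Rotfel'd's inequality \cite{rotfeld} implies that the singular value decomposition is optimal for every concave $\gamma$, so the nuclear norm is a universal example with infinitely many atoms. The ties that remain in our consistent sets include concave transportation problems, which are studied under the name of minimum entropy couplings \cite{kovacevic,cicalese}. The $2\times2$ and $2\times3$ comparisons in the proof of Theorem \ref{th:universal} are of a kind familiar from that literature.

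\paragraph{Lattice polytopes.} Our conflicts and shortcuts are analogues of Batyrev's primitive collections and relations \cite{batyrev}. Voskresenskii and Klyachko \cite{vk} classified the centrally symmetric smooth Fano polytopes, which are simplicial lattice polytopes by definition. We assume neither a lattice nor simplicial faces. The lattice will be a consequence of consistency, and most of the resulting polytopes are not simplicial. They belong to the known class of symmetric edge polytopes \cite{matsui,dali}. We also use two classical tools: Auerbach's choice of a basis of maximal determinant, and ear decompositions from graph and matroid theory \cite{oxley}.

\subsection{Contributions and outline}

There are three main results.
\begin{itemize}
\item An arbitrary finite atomic set is consistent for all penalties if and only if it satisfies a shortcut rule, which does not mention $\gamma$ (Theorem \ref{th:shortcut}). It is enough to test the penalties with bounded slopes used in \cite{sunbach}.

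\item For a polyhedral norm, consistency for \emph{one} penalty whose slope tends to zero implies consistency for all penalties (Theorem \ref{th:rigidity}). This fails without symmetry, and it fails for every penalty whose slope is bounded away from $0$ and $+\infty$.

\item The consistent polyhedral norms are the direct sums of members of three infinite families (Theorem \ref{th:classification}), and the universal ones are the direct sums of five small polytopes (Theorem \ref{th:universal}). The first list is exactly where a dual certificate for $\kappa_\mP$ can safely screen atoms for $r_\mP$ (Corollary \ref{cor:screening}).
\end{itemize}

\paragraph{Outline.} We add structure in three steps. Section \ref{sec:general} treats general gauges and all penalties together. Section \ref{sec:norms} treats norms and a single penalty. Section \ref{sec:classification} gives the classification, whose combinatorial part is proved in appendix \ref{app:classification}. Section \ref{sec:examples} applies it to common regularizers.

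\section{Consistency for general gauges}
\label{sec:general}

We first allow $\mP_0$ to be any finite set of nonzero vectors.

\begin{assumption}[Penalties]
A penalty is a continuous, concave, nondecreasing function $\gamma:\R_+\to\R_+$ with $\gamma(0)=0$ that is not identically zero.
\label{asspt:gamma}
\end{assumption}

We write $\gamma_{\max}=\lim_{\xi\to0^+}\gamma(\xi)/\xi$ and $\gamma_{\min}=\lim_{\xi\to\infty}\gamma(\xi)/\xi$ for the extreme slopes. For $t>0$, the increment $\gamma(\xi+t)-\gamma(\xi)$ is nonincreasing in $\xi$, is at most $\gamma_{\max}t$, and tends to $\gamma_{\min}t$. In particular $\gamma$ is subadditive. The fractional powers, LSP, SCAD and MCP all have $\gamma_{\min}=0$. We call $\gamma$ \emph{regular} if it is differentiable and $0<\gamma_{\min}\leq\gamma_{\max}<+\infty$, which is the class analyzed in \cite{sunbach}.

\subsection{Decompositions and dual supports}

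The \emph{weight} of a decomposition is $\sum_pc_p$, and its \emph{cost} is $\sum_p\gamma(c_p)$. Define
\[
\mP^\circ=\{z:z^Tp\leq1\;\;\forall p\in\mP_0\},\qquad \mF(z)=\{p\in\mP_0:z^Tp=1\}.
\]
A set of atoms is \emph{aligned} if it is contained in $\mF(z)$ for some $z\in\mP^\circ$. A \emph{conflict} is an inclusion-minimal set that is not aligned. A \emph{certificate} for $x$ is a vector $z\in\mP^\circ$ with $z^Tx=\kappa_\mP(x)$. By linear programming duality, every $x\in\cone(\mP_0)$ has one.

\begin{property}[Aligned supports]
If $z$ is a certificate for $x$, then the $\kappa$-optimal decompositions of $x$ are those supported on $\mF(z)$. Every $z\in\mP^\circ$ is a certificate for all $x\in\cone(\mF(z))$. Hence a decomposition is $\kappa$-optimal if and only if its support is aligned.
\label{prop:aligned}
\end{property}
\begin{proof}
For $z\in\mP^\circ$ and any decomposition, $\sum_pc_p-z^Tx=\sum_pc_p(1-z^Tp)\geq0$, with equality exactly when $\supp(c)\subseteq\mF(z)$.
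\end{proof}

A decomposition is \emph{basic} if its support is linearly independent. Each $x$ has finitely many basic decompositions, which are the vertices of its polyhedron of decompositions.

\begin{property}[Basic decompositions]
Let $\gamma$ be concave and nondecreasing with $\gamma(0)=0$, possibly discontinuous at $0$. For $A\subseteq\mP_0$ and $x\in\cone(A)$, the least cost of a decomposition supported on $A$ is attained at a basic one. Consequently, $\mP_0$ is $\gamma$-consistent if and only if, for every $x$, some cheapest basic decomposition has aligned support. Consistency is preserved under pointwise limits of $\gamma$.
\label{prop:basic}
\end{property}
\begin{proof}
A decomposition supported on $A$ is a convex combination of basic ones plus a nonnegative vector, and the cost is concave and nondecreasing. This proves the first claim. The second follows by taking $A=\mP_0$ and $A=\mF(z)$ for a certificate $z$. For the third, fix $x$. Along a sequence of penalties, the same aligned basic decomposition is cheapest infinitely often, so it is cheapest in the limit.
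\end{proof}

\begin{property}[Dependent conflicts]
If a conflict $S$ is linearly dependent, then $\sum_{p\in S}h_pp=0$ for some $h_p>0$.
\label{prop:dependent}
\end{property}
\begin{proof}
Let $\sum_{p\in S}h_pp=0$ with $h\neq0$. Suppose $h$ takes both signs. Its positive and negative parts decompose the same vector, and their supports are proper subsets of $S$. Both are therefore $\kappa$-optimal, so $\sum_ph_p=0$. Pick $p$ with $h_p\neq0$, and $z\in\mP^\circ$ with $S\setminus\{p\}\subseteq\mF(z)$. Applying $z$ to the relation gives $z^Tp=1$, so $S$ is aligned, a contradiction. We may thus take $h\geq0$. The support of $h$ is not aligned, so it is all of $S$.
\end{proof}

\subsection{The shortcut rule}

\begin{definition}
A \emph{shortcut} for a conflict $S$ is a relation
\[
\sum_{p\in S}h_pp=q,\qquad q\in\mP_0\cup\{0\},\qquad h_p\geq1\;\;\forall p\in S,\qquad \sum_{p\in S}h_p>1.
\]
\end{definition}

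Deleting any one atom from a conflict leaves an aligned set. The next lemma shows that if each of these sets can be extended as far as possible in the missing direction, then all the extensions coincide. For independent $S=\{p_1,\dots,p_k\}$ and $v\in\spn(S)$, we write $v_1,\dots,v_k$ for the coordinates of $v$ in $S$.

\begin{lemma}[Common extension]
Let $S=\{p_1,\dots,p_k\}$ be a linearly independent conflict. Suppose that for each $i$ there are $q^i\in\mP\cap\spn(S)$ and $z^i\in\mP^\circ$ such that
\[
S\setminus\{p_i\}\subseteq\mF(z^i),\qquad (z^i)^Tq^i=1,\qquad q^i_l\leq q^l_l=:h_l\quad\forall l.
\]
Then $q^1=\dots=q^k=\sum_lh_lp_l$. Moreover, the numbers $\delta_i=1-(z^i)^Tp_i$ are positive, and $\sum_lh_l=1+\delta_ih_i$ for every $i$.
\label{lem:common}
\end{lemma}
\begin{proof}
We have $\delta_i>0$ because $S$ is not aligned. On $\spn(S)$,
\begin{equation}
(z^l)^Tv=\sum_jv_j-\delta_lv_l.
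\label{eq:zform}
\end{equation}
Since $(z^i)^Tq^i=1$ and $(z^l)^Tq^i\leq1$,
\[
1+\delta_ih_i=\sum_jq^i_j\leq1+\delta_lq^i_l\leq1+\delta_lh_l.
\]
Exchanging $i$ and $l$ shows that equality holds throughout, so $q^i_l=h_l$.
\end{proof}

\begin{thm}[Shortcut rule]
The following are equivalent.
\begin{enumerate}
\item[(a)] Every conflict has a shortcut.
\item[(b)] $\mP_0$ is $\gamma$-consistent for every penalty.
\item[(c)] $\mP_0$ is $\gamma$-consistent for every regular penalty.
\end{enumerate}
If they hold and $\gamma$ is strictly increasing, then every $\gamma$-optimal decomposition is $\kappa$-optimal.
\label{th:shortcut}
\end{thm}

\begin{proof}
(a) $\Rightarrow$ (b). Suppose that the support of a decomposition $c$ contains a conflict $S$, with shortcut $(h,q)$. Let $t=\min_{p\in S}c_p/h_p$ be attained at $p_0$. Subtract $th$ from $c$, and add $t$ to the coefficient of $q$ if $q\neq0$. The result decomposes the same vector and has smaller weight. The subtraction saves at least $\gamma(c_{p_0})\geq\gamma(t)$, and the addition costs at most $\gamma(t)$ by subadditivity. So the cost does not increase. The $\gamma$-optimal decompositions form a nonempty closed set, and one of least weight must therefore have aligned support.

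If $\gamma$ is strictly increasing, the subtraction saves more than $\gamma(t)$, because either $|S|\geq2$ or $h_{p_0}>1$. This proves the last claim of the theorem. The implication (b) $\Rightarrow$ (c) is trivial.

(c) $\Rightarrow$ (a). The regular penalties $1-e^{-n\xi}+\xi/(1+\xi)+\xi/n$ converge pointwise to
\[
\gamma_0(0)=0,\qquad\gamma_0(\xi)=1+\frac{\xi}{1+\xi}\in(1,2)\quad\text{for }\xi>0.
\]
By Property \ref{prop:basic}, $\mP_0$ is $\gamma_0$-consistent. A dependent conflict has a shortcut with $q=0$, obtained by scaling the relation in Property \ref{prop:dependent}. So let $S=\{p_1,\dots,p_k\}$ be an independent conflict, and let $h_i\geq1$ be the largest $i$th coordinate of an atom in $\spn(S)$.

Fix $i$ and put $H=\spn(S\setminus\{p_i\})$. Choose $\bar x=\sum_{j\neq i}t_jp_j$, with all $t_j>0$, such that any subspace spanned by atoms that contains $\bar x$ also contains $H$. This excludes only finitely many proper subspaces of $H$. For large $\lambda$, the vector $\lambda\bar x+p_i$ can be decomposed using $S\setminus\{p_i\}$ and one atom whose $i$th coordinate is $h_i$. The cost is at most $2(k-1)+\gamma_0(1/h_i)$.

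Along a sequence $\lambda\to\infty$, there are $\gamma_0$-optimal basic decompositions of $\lambda\bar x+p_i$ with a common support $U\subseteq\mF(z^i)$, where $z^i\in\mP^\circ$. As $U$ is independent, they have the form $\lambda a+b$, where $a\geq0$ decomposes $\bar x$. Passing to the limit,
\[
2\,|\supp(a)|+\sum_{u\in U\setminus\supp(a)}\gamma_0(b_u)\;\leq\;2(k-1)+\gamma_0(1/h_i)\;<\;2k.
\]
The span of $\supp(a)$ contains $H$, so $\supp(a)$ has exactly $k-1$ elements and spans $H$. The remaining sum is nonempty because $p_i\notin H$, and each of its terms exceeds $1$. It therefore has a single term. Call this atom $q^i$. Its coefficient is at most $1/h_i$, and that multiple of $q^i$ equals $p_i$ modulo $H$. Hence $q^i\in\spn(S)$ and $q^i_i\geq h_i$, so $q^i_i=h_i$.

Finally, $z^i$ is a certificate for $\bar x$, and $(t_j)$ is a $\kappa$-optimal decomposition of $\bar x$. Thus $S\setminus\{p_i\}\subseteq\mF(z^i)$. Lemma \ref{lem:common} now shows that $\sum_lh_lp_l$ is an atom and that $\sum_lh_l>1$.
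\end{proof}

\subsection{Three consistent families}

The \emph{edge set} of a graph is the atomic set $\{\pm(e_i-e_j):ij\text{ is an edge}\}$, considered in its own span. Its gauge is the optimal transport cost for the graph distance. For $n\geq2$, define
\[
\mC_n=\{e_i-e_j:1\leq i,j\leq n,\;i\neq j\},\qquad
\mB_n=\{\pm a_i,\pm b_i:1\leq i\leq n\},\qquad
\mB_n^+=\mB_n\cup\{\pm s\},
\]
where $s,a_1,\dots,a_n$ are linearly independent and $b_i=s-a_i$. These are the edge sets of $K_n$, $K_{2,n}$ and $K_{1,1,n}$; for the last two, take $a_i=e_u-e_i$, $b_i=e_i-e_v$ and $s=e_u-e_v$. Table \ref{tab:blocks} gives their norms.

A \emph{copy} of an atomic set is its image under a linear map that is injective on its span. A \emph{block} is a copy of some $\mC_n$, $\mB_n$ or $\mB_n^+$. A \emph{direct sum} is a union of atomic sets whose spans form a direct sum of subspaces. Both problems in \eqref{eq:gauges} separate over the summands.

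\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|l|c|}
\hline
Block & Graph & Dimension & Norm, in suitable coordinates & Universal\\\hline
$\mC_n$ & $K_n$ & $n-1$ & $\frac12\|x\|_1$ on $\{x\in\R^n:\sum_ix_i=0\}$ & $n\leq4$\\
$\mB_n$ & $K_{2,n}$ & $n+1$ & $\max\{\|x\|_1,|t|\}$ on $\R^n\times\R$ & $n=2$\\
$\mB_n^+$ & $K_{1,1,n}$ & $n+1$ & $\max\{\|x\|_1,\frac12(\|x\|_1+|t|)\}$ on $\R^n\times\R$ & $n=2$\\\hline
\end{tabular}
\caption{The three families of blocks. The $\ell_1$ norm on $\R^d$ is a direct sum of $d$ copies of $\mC_2$. The last column is proved in Theorem \ref{th:universal}.}
\label{tab:blocks}
\end{table}

\begin{property}[Blocks have shortcuts]
In a direct sum of blocks, every conflict has a shortcut.
\label{prop:blocks}
\end{property}
\begin{proof}
A set is aligned if and only if its part in each summand is, so we may consider one block. A set of at least two atoms whose sum lies in $\mP_0\cup\{0\}$ is not aligned. It suffices to find such a subset in every non-aligned set $S$, since a conflict must then equal that subset. We may assume that $S$ contains no pair $\{p,-p\}$.

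In $\mC_n$, suppose $S$ contains no pair $\{e_i-e_j,e_j-e_l\}$. Then no index occurs in $S$ with both signs, and the indicator vector of the indices that occur positively aligns $S$.

In $\mB_n$, put $\sigma=z^Ts$. The conditions $z\in\mP^\circ$ and $S\subseteq\mF(z)$ on the atoms $\pm a_i,\pm b_i$ can be met exactly when $\sigma$ lies in an interval, determined by which of these atoms belong to $S$:
\begin{center}
\begin{tabular}{ll@{\qquad\qquad}ll}
none & $[-2,2]$ & $\{a_i,-b_i\}$ or $\{-a_i,b_i\}$ & $\{0\}$\\
$\{a_i\}$ or $\{b_i\}$ & $[0,2]$ & $\{a_i,b_i\}$ & $\{2\}$\\
$\{-a_i\}$ or $\{-b_i\}$ & $[-2,0]$ & $\{-a_i,-b_i\}$ & $\{-2\}$
\end{tabular}
\end{center}
If $S$ is not aligned, two of these intervals are disjoint. Up to a global sign and an exchange of $a_j$ with $b_j$, the set $S$ then contains $\{a_i,b_i,-a_j\}$, whose sum is $b_j$.

In $\mB_n^+$ there is one more interval. It is $\{1\}$ if $s\in S$, $\{-1\}$ if $-s\in S$, and $[-1,1]$ otherwise. Up to the same symmetries, two disjoint intervals now force $S$ to contain $\{a_i,b_i\}$ or $\{s,-a_j\}$, whose sums are $s$ and $b_j$.
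\end{proof}

\section{Consistency for norms under a single penalty}
\label{sec:norms}

In practice one penalty is chosen, and one would expect a mild choice such as $\xi^{0.99}$ to be consistent on many more atomic sets. For norms, we show that it is not.

\begin{assumption}[Polyhedral norm]
$\mP_0=-\mP_0$ spans $\R^d$, and every atom is an extreme point of $\mP$.
\label{asspt:norm}
\end{assumption}

The extreme point condition holds, for example, when all atoms have the same Euclidean length. It gives $\kappa_\mP(p)=1$ for every atom, so every conflict has at least two elements. Throughout this section, assumption \ref{asspt:norm} holds and $\gamma$ is a fixed penalty with $\gamma_{\min}=0$, unless stated otherwise.

\subsection{Large coefficients}

For $A\subseteq\mP_0$ and a subspace $H$, define the nonconvex gauge modulo $H$ as
\[
r_{A,H}(y)=\min_{c\geq0}\bigg\{\sum_{u\in A}\gamma(c_u):\sum_{u\in A}c_uu\in y+H\bigg\},
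\]
with value $+\infty$ if the problem is infeasible. As in Property \ref{prop:basic}, a finite minimum is attained on a support that is independent modulo $H$.

An atom $p$ is \emph{tight modulo $H$} if some $w\in\mP^\circ\cap H^\perp$ has $w^Tp=1$. Applying $w$ shows that every decomposition of $p$ modulo $H$ then has weight at least $1$. The next lemma says that a large coefficient on a tight atom acts like a quotient by that atom.

\begin{lemma}[Large coefficient limit]
Let $p$ be tight modulo $H$, let $H'=H+\R p$, and let $y\in\R^d$.
\begin{enumerate}
\item[(i)] $\limsup_{\lambda\to\infty}\,\big(r_{\mP_0,H}(\lambda p+y)-\gamma(\lambda)\big)\leq r_{\mP_0,H'}(y)$.
\item[(ii)] If $r_{A,H}(\lambda p+y)$ is finite along a sequence $\lambda\to\infty$, then $p\in\cone(A)+H$, and along this sequence $\liminf\,\big(r_{A,H}(\lambda p+y)-\gamma(\lambda)\big)\geq r_{A,H'}(y)$.
\end{enumerate}
\label{lem:large}
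\end{lemma}
\begin{proof}
Since $\gamma_{\min}=0$, we have $\gamma(\lambda-t)-\gamma(\lambda)\to0$ for each fixed $t\in\R$.

(i) An optimal decomposition of $y$ modulo $H'$ decomposes some $y+tp$ modulo $H$. Adding $\lambda-t$ to the coefficient of $p$ costs at most $\gamma(\lambda-t)$.

(ii) Pass to a subsequence that attains the lower limit and on which optimal decompositions $c$ have a common support, independent modulo $H$. Then $c=\lambda a+b'$ for fixed vectors $a$ and $b'$, where $a\geq0$ decomposes $p$ modulo $H$. Thus $p\in\cone(A)+H$ and $\sum_ua_u\geq1$.

Let $t=\max\{-b'_u/a_u:a_u>0\}$ be attained at $u_0$, and put $b=b'+ta$ and $\mu=\lambda-t$. Then $c=\mu a+b$, $b\geq0$, $b_{u_0}=0$, and $b$ decomposes $y$ modulo $H'$. Once $\mu a_{u_0}\geq\max_ub_u$, concavity gives
\[
\gamma(b_u+\mu a_u)-\gamma(b_u)\geq\gamma(\xi+\mu a_u)-\gamma(\xi)\qquad\forall\,\xi\geq\mu a_{u_0}.
\]
Apply this to each $u\neq u_0$ in turn, with $\xi$ the running total of the numbers $\mu a_u$, starting from $\mu a_{u_0}$. The right sides telescope, and we obtain
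\[
\sum_u\gamma(c_u)\geq\gamma\Big(\mu\sum_ua_u\Big)+\sum_u\gamma(b_u)\geq\gamma(\lambda-t)+r_{A,H'}(y).\qedhere
\]
\end{proof}

\subsection{Bases of maximal determinant}

A basis $B\subseteq\mP_0$ of $\R^d$ is \emph{maximal} if $|\det B|$ is largest among such bases. By Cramer's rule, every point of $\mP$ has coordinates in $[-1,1]$ in a maximal basis. The dual basis vectors therefore lie in $\mP^\circ$, and each $p\in B$ is tight modulo the span of any subset of $B\setminus\{p\}$. This allows us to apply Lemma \ref{lem:large} repeatedly and in any order.

\begin{lemma}[Consistency in a quotient]
Suppose $\mP_0$ is $\gamma$-consistent. Let $T$ be an aligned subset of a maximal basis, and let $H=\spn(T)$. For every $y\in\R^d$ there is $z\in\mP^\circ$ with
\[
T\subseteq\mF(z)\qquad\text{and}\qquad r_{\mF(z),H}(y)=r_{\mP_0,H}(y).
\]
\label{lem:quotient}
\end{lemma}
\begin{proof}
For $T=\emptyset$ this is consistency. Suppose the claim holds for $T$, and let $T'=T\cup\{p\}$ be a larger aligned subset of the same basis, with span $H'$. Apply the claim to $\lambda p+y$. There are finitely many sets $\mF(z)$, so one $z$ works along a sequence $\lambda\to\infty$. Lemma \ref{lem:large} gives $r_{\mF(z),H'}(y)\leq r_{\mP_0,H'}(y)$, and the reverse inequality is trivial.

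It remains to show that $p\in\mF(z)$. By Lemma \ref{lem:large}(ii), and because $T\subseteq\mF(z)$, the vector $v=p+M\sum_{u\in T}u$ lies in $\cone(\mF(z))$ for large $M$. So $z$ is a certificate for $v$. The decomposition defining $v$ has the aligned support $T'$, and Property \ref{prop:aligned} gives $T'\subseteq\mF(z)$.
\end{proof}

\begin{lemma}[Conflicts in a maximal basis]
Suppose $\mP_0$ is $\gamma$-consistent. If a conflict $S$ is contained in a maximal basis, then $\sum_{p\in S}p$ is an atom.
\label{lem:maxconflict}
\end{lemma}
\begin{proof}
Write $S=\{p_1,\dots,p_k\}$ and $T_i=S\setminus\{p_i\}$. For $\epsilon>0$, apply Lemma \ref{lem:quotient} to $T_i$ and $y=\epsilon p_i$. We obtain $z\in\mP^\circ$ with $T_i\subseteq\mF(z)$, and $a\geq0$ supported on $\mF(z)$, such that
\begin{equation}
\sum_ua_uu\in p_i+\spn(T_i),\qquad\sum_u\gamma(\epsilon a_u)\leq\gamma(\epsilon),\qquad\alpha:=\sum_ua_u\geq1.
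\label{eq:lastlevel}
\end{equation}
The last inequality holds by tightness. We use \eqref{eq:lastlevel} at two scales.

First take $\epsilon$ so small that $\gamma(\epsilon)<\sup\gamma$. Concavity then gives $\gamma(\xi)>\gamma(\epsilon)$ for all $\xi>\epsilon$. By subadditivity $\gamma(\epsilon\alpha)\leq\gamma(\epsilon)$, so $\alpha=1$. Put $z^i=z$ and $q^i=\sum_ua_uu$. Then $q^i\in\mP\cap\spn(S)$, $(z^i)^Tq^i=1$ and $q^i_i=1$. All coordinates of $q^i$ are at most $1$ because the basis is maximal. Lemma \ref{lem:common} yields
\[
q:=\sum_lp_l=q^1=\dots=q^k\in\mP,\qquad\delta_1=\dots=\delta_k=k-1.
\]

Next take $i=k$, and $\epsilon$ so large that $\gamma$ is not linear on $[0,\epsilon]$. Then $\gamma(t\epsilon)>t\gamma(\epsilon)$ for $0<t<1$. If $a$ had two or more nonzero entries, we would get $\sum_u\gamma(\epsilon a_u)\geq\sum_u\gamma(\epsilon a_u/\alpha)>\gamma(\epsilon)$, contradicting \eqref{eq:lastlevel}. So there are an atom $u\in\spn(S)$ with $u_k>0$ and a vector $z\in\mP^\circ$ with $T_k\cup\{u\}\subseteq\mF(z)$.

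On $\spn(S)$ we have $z^Tv=\sum_jv_j-\delta v_k$ for some $\delta$. The inequality $z^Tq\leq1$ gives $\delta\geq k-1$, and $(z^k)^Tu\leq1=z^Tu$ gives $\delta\leq k-1$. Hence $\sum_ju_j-(k-1)u_k=1$. Comparing this with $(z^l)^Tu\leq1$ in \eqref{eq:zform} shows that $u_l\geq u_k$ for all $l$. Therefore
\[
u=u_kq+\sum_{l<k}(u_l-u_k)p_l
\]
is a convex combination of points of $\mP$. Since $u$ is extreme and $u_k>0$, we conclude that $u=q$.
\end{proof}

\subsection{From one penalty to all penalties}

We call $\mP_0$ \emph{unimodular} if all bases contained in it have the same absolute determinant. In that case, the matrix of coordinates of the atoms in any such basis has all its square minors in $\{0,\pm1\}$.

\begin{thm}[One penalty suffices]
Under assumption \ref{asspt:norm}, suppose $\mP_0$ is $\gamma$-consistent for one penalty with $\gamma_{\min}=0$. Then $\mP_0$ is unimodular, every linearly independent conflict sums to an atom, and $\mP_0$ is consistent for every penalty.
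\label{th:rigidity}
\end{thm}
\begin{proof}
Let $\Lambda$ be the lattice generated by a maximal basis, and let $u$ be an atom. Consider the bases $B\subseteq\mP_0$ that generate $\Lambda$ and satisfy $u\in\cone(B)$. They are all maximal, and one exists because we may change signs. Choose one for which the sum of the coordinates of $u$ is least.

Suppose the support of these coordinates contains a conflict $S$. By Lemma \ref{lem:maxconflict}, $q=\sum_{p\in S}p$ is an atom. Replace by $q$ the element of $S$ on which $u$ has the smallest coordinate $t>0$. The new basis generates $\Lambda$, its cone contains $u$, and the coordinate sum drops by $t(|S|-1)>0$. This is a contradiction.

So the support is aligned, and the coordinates sum to $\kappa_\mP(u)=1$. Since $u$ is extreme, $u\in B\subset\Lambda$. The determinant of any basis of atoms is thus a nonzero integer multiple of the maximal one. Every basis is therefore maximal, which is unimodularity.

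Any independent conflict extends to a basis, so it sums to an atom by Lemma \ref{lem:maxconflict}. Together with Property \ref{prop:dependent}, this gives condition (a) of Theorem \ref{th:shortcut}.
\end{proof}

\paragraph{Example: Symmetry is needed.} Take four atoms in $\R^3$ whose only linear relation is $u_1+u_2=4(p_1+p_2)$. The sets $\{p_i,u_1,u_2\}$ are aligned, and the only conflict is $\{p_1,p_2\}$. Its span contains no other atom, so it has no shortcut. Nevertheless, the set is consistent for $\gamma(\xi)=\sqrt\xi$. Removing $t=\min\{c_{p_1},c_{p_2}\}$ from both $p_i$ saves at least $\sqrt t$, and adding $t/4$ to both $u_i$ costs at most $2\sqrt{t/4}=\sqrt t$.

\begin{property}[Bounded slopes are not enough]
For every penalty with $0<\gamma_{\min}\leq\gamma_{\max}<+\infty$, there is a $\gamma$-consistent hexagon that satisfies assumption \ref{asspt:norm} and is not unimodular.
\label{prop:hexagon}
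\end{property}
\begin{proof}
Fix $0<\eta<\gamma_{\min}/\gamma_{\max}$. Take atoms $\pm p_1,\pm p_2,\pm p_3$ spanning $\R^2$ with $\sum_i\alpha_ip_i=0$, where the $\alpha_i$ are $1,1,1+\eta$. All six atoms are extreme, since each $\alpha_i$ is less than the sum of the other two. The set is not unimodular, since the $\alpha_i$ are not all equal.

The signed decompositions of $x$ have the form $\sum_i\alpha_i(t_i-t)p_i$ with $t\in\R$, and cost $E(t)=\sum_i\gamma(\alpha_i|t_i-t|)$. The minimum is attained at some $t_i$. Relabel so that $t_1\leq t_2\leq t_3$, and put $g=t_2-t_1$ and $g'=t_3-t_2$. Then
\[
E(t_1)-E(t_2)=\big(\gamma(\alpha_3g'+\alpha_3g)-\gamma(\alpha_3g')\big)+\big(\gamma(\alpha_2g)-\gamma(\alpha_1g)\big)\geq(\gamma_{\min}-\eta\gamma_{\max})\,g\geq0.
\]
Likewise $E(t_3)\geq E(t_2)$. Since $\eta<1$, the same computation applies to the linear penalty, so $t_2$ is optimal for both.
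\end{proof}

\section{Classification of consistent norms}
\label{sec:classification}

\subsection{Consistent supports}

The conclusion of Theorem \ref{th:rigidity} no longer involves $\gamma$, and it is restrictive enough to determine the atoms.

\begin{lemma}[Structure]
Under assumption \ref{asspt:norm}, if $\mP_0$ is unimodular and every linearly independent conflict sums to an atom, then $\mP_0$ is a direct sum of blocks.
\label{lem:structure}
\end{lemma}
The proof is in appendix \ref{app:classification}.

\begin{thm}[Consistent norms]
Under assumption \ref{asspt:norm}, the following are equivalent.
\begin{enumerate}
\item[(a)] $\mP_0$ is $\gamma$-consistent for some penalty with $\gamma_{\min}=0$.
\item[(b)] $\mP_0$ is $\gamma$-consistent for every regular penalty.
\item[(c)] $\mP_0$ is $\gamma$-consistent for every penalty.
\item[(d)] $\mP_0$ is a direct sum of copies of sets $\mC_n$, $\mB_n$ and $\mB_n^+$, with $n\geq2$.
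\end{enumerate}
\label{th:classification}
\end{thm}
\begin{proof}
Theorem \ref{th:rigidity} and Lemma \ref{lem:structure} give (a) $\Rightarrow$ (d). Property \ref{prop:blocks} and Theorem \ref{th:shortcut} give (d) $\Rightarrow$ (c) $\Leftrightarrow$ (b). The implication (c) $\Rightarrow$ (a) is trivial.
\end{proof}

\paragraph{Linearly extended penalties.} To keep the slope away from zero, Sun and Bach \cite{sunbach} replace a penalty with $\gamma_{\min}=0$ by its tangent line beyond a point $\bar\xi$. If $\mP_0$ is not a direct sum of blocks, this does not restore consistency for large $\bar\xi$. Take an $x$ at which consistency fails for the original penalty. Once $\bar\xi$ exceeds all coefficients in the basic decompositions of $x$, their costs are unchanged, so the failure persists by Property \ref{prop:basic}. For a fractional power we can scale $x$ down, and the failure persists for every $\bar\xi>0$.

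\subsection{Universal supports}

On a consistent set, different penalties may still break ties differently. This happens as soon as a block has dimension four.

\begin{thm}[Universal norms]
Under assumption \ref{asspt:norm}, $\mP_0$ is universal if and only if it is a direct sum of copies of the segment $\mC_2$, the regular hexagon $\mC_3$, the cuboctahedron $\mC_4$, the cube $\mB_2$, and the ten-vertex polytope $\mB_2^+$.
\label{th:universal}
\end{thm}
\begin{proof}
A universal set is consistent, and a direct sum is universal if and only if its summands are. By Theorem \ref{th:classification}, it suffices to show that a block is universal exactly when its dimension is at most three.

\emph{Dimension at most three.} Let $x$ lie in the cone over a facet of $\mP$. By consistency, we need only compare the decompositions supported on this facet. If the facet is a simplex, there is just one. Otherwise it is a polygon, and by unimodularity all triangles formed by its vertices have the same area. The vertices outside any edge then lie on a line parallel to that edge, so the facet is a parallelogram, with $p_1+p_2=p_3+p_4$.

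After relabeling within the two pairs, the decompositions of $x$ on the facet form a segment with endpoints
\[
(\alpha+t,\;t,\;\beta,\;0)\qquad\text{and}\qquad(\alpha,\;0,\;\beta+t,\;t),\qquad\alpha,\beta,t\geq0.
\]
The cost is concave on this segment. The first cost minus the second is $(\gamma(\alpha+t)-\gamma(\alpha))-(\gamma(\beta+t)-\gamma(\beta))$. Hence the first endpoint is optimal for every $\gamma$ if $\alpha\geq\beta$, and the second is if $\alpha\leq\beta$.

\emph{Dimension at least four.} The graph of the block has two vertices $u,v$ with three common neighbors $1,2,3$. Take
\[
x=6e_u+9e_v-7e_1-4e_2-4e_3.
\]
Let $z$ equal $1$ at $u$ and $v$, $0$ at $1,2,3$, and $1/2$ elsewhere. Then $\mF(z)$ consists of the six atoms $e_u-e_i$ and $e_v-e_i$ with $i\leq3$, and $z$ is a certificate for $x$. So the $\kappa$-optimal decompositions are the nonnegative $2\times3$ matrices with row sums $(6,9)$ and column sums $(7,4,4)$. This polytope has five vertices, whose costs under two penalties are as follows.
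\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
First row & Nonzero entries & $\gamma(\xi)=\min\{\xi,2\}$ & $\gamma(\xi)=\min\{\xi,4\}$\\\hline
$(6,0,0)$ & $6,4,4,1$ & $7$ & $13$\\
$(2,4,0)$ or $(2,0,4)$ & $5,4,4,2$ & $8$ & $14$\\
$(0,4,2)$ or $(0,2,4)$ & $7,4,2,2$ & $8$ & $12$\\\hline
\end{tabular}
\end{center}
By concavity, a point that minimizes both costs is a convex combination of vertices that minimize both. There is no such vertex.
\end{proof}

\subsection{Screening}

A linear program produces a certificate $z$ for $x$. It is natural to discard all atoms with $z^Tp<1$ before solving the harder nonconvex problem in \eqref{eq:gauges}. The classification says when this is safe.

\begin{corollary}[Screening with a convex certificate]
Let assumption \ref{asspt:norm} hold.
\begin{enumerate}
\item[(i)] Suppose $\mP_0$ is a direct sum of blocks. For every penalty, every $x$ and every certificate $z$ for $x$, restricting the atoms to $\mF(z)$ leaves $r_\mP(x)$ unchanged. If $\gamma$ is strictly increasing, no atom of any $\gamma$-optimal decomposition is discarded.
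\item[(ii)] Otherwise, for each penalty with $\gamma_{\min}=0$, there is a nonempty open set $\Omega$ such that no $\gamma$-optimal decomposition of any $x\in\Omega$ is supported on a set $\mF(z)$ with $z\in\mP^\circ$.
\end{enumerate}
\label{cor:screening}
\end{corollary}
\begin{proof}
Part (i) follows from Theorem \ref{th:shortcut} and Properties \ref{prop:aligned} and \ref{prop:blocks}. For (ii), let $\Omega$ be the set of all $x$ with no aligned $\gamma$-optimal support, which is nonempty by Theorem \ref{th:classification}. The function $r_\mP$ is subadditive and tends to $0$ at the origin, so it is continuous. Let $x_n\to x$ with $x_n\notin\Omega$, and take decompositions of $x_n$ that are optimal for both gauges. Their weights $\kappa_\mP(x_n)$ are bounded, and any limit point is a decomposition of $x$ that is optimal for both. Hence the complement of $\Omega$ is closed.
\end{proof}

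The failure in (ii) also occurs for penalized problems of the form studied in \cite{sunbach}. Let $b\in\Omega$ and $\phi:\R_+\to\R_+$. Every global minimizer of $\frac12\|x-b\|_2^2+\lambda\phi(r_\mP(x))$ satisfies $\|x-b\|_2^2\leq2\lambda\phi(r_\mP(b))$, so it lies in $\Omega$ when $\lambda>0$ is small. Its support is then not a $\kappa$-optimal support of any vector.

\section{Examples}
\label{sec:examples}

In this section, consistent means satisfying the equivalent conditions of Theorem \ref{th:classification}.

\paragraph{Overcomplete dictionaries.} Let $A$ have a nontrivial kernel and unit columns, no two of them parallel. Its signed columns satisfy assumption \ref{asspt:norm} in the range of $A$. If they are consistent, then some block is not $\mC_2$, and so $m$ columns have a signed sum equal to zero, for $m=3$ or $m=4$. Expanding the squared norm of this sum gives $0\geq m-m(m-1)\mu$, where $\mu$ is the mutual coherence. Thus $\mu\geq1/3$.

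Consequently, suppose that $\mu<1/3$, or that every set of at most four columns is independent. Then for each $0<q<1$ there is a nonempty open cone of right-hand sides in the range of $A$ on which $\ell_q$ minimization and basis pursuit have no common solution.

\paragraph{$\ell_\infty$ norm.} The atoms $\{\pm1\}^d$ form a copy of $\mC_2$ for $d=1$, a direct sum of two such copies for $d=2$, and a copy of $\mB_2$ for $d=3$. These sets are universal. For $d=4$, the all-ones atom is half the sum of the four independent atoms with exactly one negative entry. The set is not unimodular, and hence not consistent. Repeating the last coordinate gives the same conclusion for all $d>4$.

\paragraph{Total variation on a graph.} For a connected simple graph $G$ with at least one edge, consider the norm $\sum_{ij\in E(G)}|x_i-x_j|$ on vectors modulo constants. The atoms are the vertices of its unit ball. The graph is a \emph{cactus} if each of its biconnected components is an edge or a cycle.

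\begin{corollary}[Total variation]
The TV norm of $G$ is consistent if and only if $G$ is a cactus. It is universal if and only if $G$ is a cactus whose cycles have length at most four.
\end{corollary}
\begin{proof}
The edge-difference map identifies the norm with the $\ell_1$ norm on the cut space of $G$. The vertices of a section of the $\ell_1$ ball by a subspace are the normalized vectors of minimal support in that subspace, and in the cut space these are the minimal cuts. So the atoms are $\mathbf 1_S/|\partial S|$, where $S$ and its complement are nonempty and connected, and $\partial S$ is the set of edges between them. The atomic set is a direct sum over the biconnected components. An edge contributes $\mC_2$. On a cycle of length $n$, the differences range over all vectors with zero sum, which contributes $\mC_n$.

Any other component $G'$ is 2-connected and has a vertex $u$ of degree at least three. Some neighbor $v$ of $u$ leaves $G'-u-v$ connected. Indeed, if $G'-u$ has no cut vertex, any neighbor will do. Otherwise, take a biconnected component of $G'-u$ that contains only one cut vertex. Since $G'$ is 2-connected, $u$ has a neighbor $v$ in it other than that cut vertex.

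The sets $\{u\}$, $\{v\}$ and $\{u,v\}$ now define three atoms for $G'$. In terms of the first two, the third has the coordinate $\deg v/(\deg u+\deg v-2)\in(0,1)$, with degrees taken in $G'$. This violates unimodularity. Theorems \ref{th:rigidity}, \ref{th:classification} and \ref{th:universal} complete the proof.
\end{proof}

Paths recover the observation of \cite{sunbach}. One-dimensional TV with periodic boundary is consistent, but is not universal on five or more points. TV on a grid of size at least $2\times3$ is not consistent.

\section{Conclusion}
\label{sec:conclusion}

We have determined when a concave transformation of a gauge can always be minimized on a support of the convex gauge. For general finite atomic sets, and all penalties together, the answer is the shortcut rule. For polyhedral norms it is an explicit list, which is the same for every fractional power and for LSP, SCAD and MCP. The main step is that a large coefficient makes its direction free of charge. Consistency therefore passes to quotients, and applying this to a basis of maximal determinant places all the atoms in a lattice.

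These results concern globally optimal decompositions, and do not describe the other stationary points that a reweighted method may reach. Theorem \ref{th:rigidity} and Property \ref{prop:hexagon} also leave open whether one penalty always suffices when $\gamma_{\min}>0$ and $\gamma_{\max}=+\infty$, for instance when $\gamma$ behaves like $\xi\log(1/\xi)$ near zero. Finally, we have no explicit list for asymmetric gauges, or for infinite atomic sets such as that of the nuclear norm.

\appendix

\section{Structure proof from section \ref{sec:classification}}
\label{app:classification}

We prove Lemma \ref{lem:structure}. Its hypotheses pass to direct summands, so we assume that $\mP_0$ is not a direct sum of two nonempty sets, and show that it is a block.

\subsection{Cycles and chords}

A \emph{cycle} of length $n\geq3$ is a minimal linearly dependent set of $n$ atoms whose sum is zero. A \emph{chord} of a cycle $C$ is a subset $S$ with $2\leq|S|\leq n-2$ whose sum is an atom. The complement of a chord is a chord.

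\begin{property}[Majorities contain chords]
Every subset $S$ of a cycle $C$ of length $n$ with $n/2<|S|\leq n-2$ contains a chord.
\label{prop:chord}
\end{property}
\begin{proof}
The identity $\sum_{p\in S}p=\sum_{p\in C\setminus S}(-p)$ has smaller weight on the right, so $S$ is not aligned. It contains a conflict, which is independent and has at least two elements. By hypothesis this conflict sums to an atom.
\end{proof}

\begin{lemma}[Cycles of length five]
The atoms in the span of a cycle of length five include a copy of $\mC_5$.
\label{lem:five}
\end{lemma}
\begin{proof}
Form a graph on the cycle $\{p_1,\dots,p_5\}$ whose edges are the chords of size two. It has no triangle, since $p_1+p_2$, $p_1+p_3$, $p_2+p_3$ would give a minor $\pm2$. It has no vertex of degree three or more, since $p_1+p_2$, $p_1+p_3$, $p_1+p_4$, $-p_5$ have determinant $\pm2$ in the coordinates $p_1,\dots,p_4$.

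Up to relabeling, the graph is therefore a pentagon, a quadrilateral $1234$ with an isolated vertex, or a subgraph of the path $12345$. In the last two cases, neither $\{1,3,5\}$ nor its complement $\{2,4\}$ contains an edge. Then $\{p_1,p_3,p_5\}$ contains no chord, contrary to Property \ref{prop:chord}. So the graph is a pentagon. Label it cyclically and choose coordinates with $p_i=e_i-e_{i+1}$, indices modulo five. The atoms $\pm p_i$ and $\pm(p_i+p_{i+1})$ form $\mC_5$.
\end{proof}

\begin{lemma}[Longer cycles]
If there is a cycle of length at least five, then there is one of length exactly five.
\label{lem:long}
\end{lemma}
\begin{proof}
Let $C$ be a shortest cycle of length $n\geq5$, and suppose $n\geq6$. It has a chord by Property \ref{prop:chord}. Any chord $S$, with sum $q$, gives two shorter cycles $S\cup\{-q\}$ and $(C\setminus S)\cup\{q\}$, whose lengths add up to $n+2$. Both lengths must be at most four. Hence $n=6$, and every chord has size three.

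Every subset of size four contains a chord. Taking complements, every pair lies in a chord. There are thus two different partitions of $C$ into chords, which we may label $123|456$ and $124|356$. The pair $34$ lies in some chord $34j$. The permutations $(1\,2)$, $(5\,6)$ and $(1\,5)(2\,6)(3\,4)$ preserve both partitions, so we may assume $j=1$. Now write the sums of the chords $123$, $124$, $134$ in the coordinates $p_1,\dots,p_5$. Their minor on $p_2,p_3,p_4$ is $\pm2$, a contradiction.
\end{proof}

\subsection{Ears}

Let $V$ be a nonzero subspace spanned by atoms. An \emph{ear} of $V$ is a set $D$ of at least two atoms that is minimally dependent modulo $V$ and whose sum $w$ lies in $V\setminus\{0\}$. We call $w$ its \emph{base}. If two distinct atoms $p,p'\notin V$ are congruent modulo $V$, then $\{p,-p'\}$ is an ear with base $p-p'$. Below, a basis of $V$ always consists of atoms.

\begin{property}[Ears]\leavevmode
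\begin{enumerate}
\item[(i)] If $V\neq\R^d$, then $V$ has an ear.
\item[(ii)] In every basis of $V$, the base of an ear $D$ has coordinates in $\{0,\pm1\}$. If $\ell$ of them are nonzero, then there is a cycle of length $|D|+\ell$.
\item[(iii)] If $p\notin V$ is an atom and $W=\mP_0\cap(p+V)$, then the atoms in $V+\R p$ are $(\mP_0\cap V)\cup W\cup(-W)$.
\end{enumerate}
\label{prop:ears}
\end{property}
\begin{proof}
(i) Extend a basis of $V$ to a basis of $\R^d$ by a set $B'$ of atoms. Since $\mP_0$ is not a direct sum, some atom $u$ lies in neither $V$ nor $\spn(B')$. By unimodularity, $u$ is a nonempty signed sum of elements of $B'$ plus a nonzero vector of $V$. Then $u$ and the negatives of those signed elements form an ear.

(ii) For $u\in D$, the set $D\setminus\{u\}$ together with the basis of $V$ is independent. The expansion $u=w-\sum_{p\in D\setminus\{u\}}p$ in this set has coefficients in $\{0,\pm1\}$. The atom $u$ and the negatives of the nonzero terms form the cycle.

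(iii) In a basis of $V$ extended by $p$, the coordinate of an atom on $p$ is $0$ or $\pm1$.
\end{proof}

\begin{property}[Complete blocks are saturated]
If a nonzero $w\in\spn(\mC_N)$ has coordinates in $\{0,\pm1\}$ in every basis drawn from $\mC_N$, then $w\in\mC_N$. In particular, if $\mP_0$ contains a copy of $\mC_N$ with span $V$, then all atoms in $V$ and all bases of ears of $V$ belong to this copy.
\label{prop:saturated}
\end{property}
\begin{proof}
For a nonempty proper subset $I\subset\{1,\dots,N\}$, take a spanning tree of $K_N$ with exactly one edge leaving $I$. The coordinate of $w$ on that edge is $\pm\sum_{i\in I}w_i$. So $w$ is an integer vector with zero sum whose positive entries add up to at most $1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:structure}}

\paragraph{Case 1: some cycle has length at least five.} By Lemmas \ref{lem:five} and \ref{lem:long}, $\mP_0$ contains a copy of $\mC_N$ with $N\geq5$. Take $N$ largest, and let $V$ be the span of the copy. By Property \ref{prop:saturated}, it suffices to show that $V=\R^d$. Suppose not, and let $D$ be an ear of least size $m$. We may assume its base is $e_1-e_2$.

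Suppose first that $m\geq3$. The set $D\cup\{e_2-e_3,e_3-e_1\}$ is a cycle of length $m+2$. For $u\in D$, its subset $(D\setminus\{u\})\cup\{e_2-e_3\}$ has size $m>(m+2)/2$, so it contains a chord. The sum of this chord is an atom
\[
q=\sum_{p\in D'}p+v,\qquad\emptyset\neq D'\subsetneq D,\qquad v\in\{0,e_2-e_3\}.
\]
If $|D'|\geq2$, then $(D\setminus D')\cup\{q\}$ is a smaller ear, with base $e_1-e_2+v\neq0$. If $|D'|=1$, then $v\neq0$, and $D'\cup\{-q\}$ is an ear of size two. Both contradict the choice of $D$, so $m=2$.

There is thus an atom $p\notin V$ whose class $W=\mP_0\cap(p+V)$ has at least two elements. Differences of distinct elements of $W$ are bases of ears, so they lie in $\mC_N$. Now $(e_i-e_j)-(e_k-e_l)$ can lie in $\mC_N$ only if $i=k$ or $j=l$. Any two of the vectors $p'-p$, for $p'\in W\setminus\{p\}$, therefore share their positive index or their negative index. Pairwise intersecting edges of a bipartite graph form a star, so they all share the same positive index or all share the same negative index.

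Replacing $p$ by $-p$ if necessary, we may assume that they share the positive index $i_0$. Extend the coordinates to $V+\R p$ by writing $p=e_0-e_{i_0}$. Then $W=\{e_0-e_i:i\in I\}$ for some $I\subseteq\{1,\dots,N\}$ with $|I|\geq2$. By Property \ref{prop:ears}(iii), the atoms in $V+\R p$ are the edge set of $K_N$ with a new vertex $0$ joined to $I$.

Suppose some $j\in\{1,\dots,N\}$ is not in $I$. Pick distinct $i,i'\in I$ and $l\notin\{0,i,i',j\}$. The graph cycle through $0,i,j,l,i'$ gives a cycle of five atoms. Since the edge $0j$ is missing, its span contains at most nine antipodal pairs of atoms, whereas Lemma \ref{lem:five} requires ten. Hence $I=\{1,\dots,N\}$, and $\mP_0$ contains a copy of $\mC_{N+1}$. This contradicts the choice of $N$.

\paragraph{Case 2: no cycle has length four or more.} If $d=1$, then $\mP_0$ is a copy of $\mC_2$. Otherwise, an ear of the line through an atom gives a cycle, which has length three and generates a copy of $\mC_3$. The base of any ear of its span belongs to this copy, and so has two nonzero coordinates in some basis. That would give a cycle of length at least four. Hence there is no such ear, and $\mP_0$ is a copy of $\mC_3$.

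\paragraph{Case 3: the longest cycle has length four.} By Property \ref{prop:ears}(ii), the base of an ear has at most two nonzero coordinates in every basis. If it has two in some basis, then the ear has size two.

Let $C=\{p_1,\dots,p_4\}$ be a cycle, and put $s_j=p_1+p_j$ for $j=2,3,4$. A vector $\sum_it_ip_i$ has coordinates $t_i-t_j$ in the basis $C\setminus\{p_j\}$. If all these differences lie in $\{0,\pm1\}$, the vector is the sum of a subset of $C$. Therefore
\begin{equation}
\text{every atom in $\spn(C)$, and every base of an ear of $\spn(C)$, is some $\pm p_i$ or $\pm s_j$.}
\label{eq:fourcycle}
\end{equation}
The vectors $s_2,s_3,s_4$ have determinant $\pm2$ in the coordinates $p_1,p_2,p_3$, so they are independent and are not all atoms.

If two of them are atoms, order the cycle so that all cyclically consecutive pairs are chords. We obtain a copy of $\mC_4$. The base of an ear would belong to this copy and have three nonzero coordinates in the basis given by a Hamiltonian path between its endpoints. So there is no ear, and $\mP_0$ is a copy of $\mC_4$.

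Otherwise, relabel so that $s_3$ and $s_4$ are not atoms. The atoms in $\spn(C)$ then form a copy of $\mB_2$ or $\mB_2^+$, with
\[
a_1=p_1,\quad b_1=p_2,\quad a_2=-p_3,\quad b_2=-p_4,\quad s=s_2.
\]
Choose a subspace $V$ spanned by atoms such that $\mP_0\cap V$ is a copy of $\mB_n$ or $\mB_n^+$, with $n\geq2$ as large as possible. Suppose $V\neq\R^d$. We determine the possible bases $w$ of its ears, using the notation above when $n=2$.
\begin{itemize}
\item For $\mB_2$, the vector $\pm p_i$ has three nonzero coordinates in $C\setminus\{p_i\}$. By \eqref{eq:fourcycle}, $w\in\{\pm s_2,\pm s_3,\pm s_4\}$.

\item For $\mB_2^+$ the same holds. In addition, for $j=3,4$, the vector $s_j=s-p_2+p_j$ has three nonzero coordinates in the basis $\{s,p_2,p_j\}$. So $w=\pm s$.

\item For $n\geq3$, write $w=\sigma s+\sum_i\alpha_ia_i$. In the basis $\{b_j,a_1,\dots,a_n\}$, its coordinates are $\sigma$ on $b_j$, $\sigma+\alpha_j$ on $a_j$, and $\alpha_i$ on each other $a_i$. Thus at most two of the $\alpha_i$ are nonzero, and we can choose $j$ with $\alpha_j=0$. Suppose some $\alpha_i\neq0$. Exchanging the names of $a_i$ and $b_i$ changes $\sigma$ to $\sigma+\alpha_i$, so we may assume $\sigma\neq0$. The coordinates on $b_j$, $a_j$ and $a_i$ are then all nonzero, which is impossible. So $w=\pm s$.
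\end{itemize}
In each case $w$ has two nonzero coordinates in some basis, so every ear has size two. Hence there is an atom $p\notin V$ whose class $W=\mP_0\cap(p+V)$ has at least two elements.

If $W$ had three elements, their cyclic differences would be three bases of ears with sum zero. But the possible bases are signed members of a linearly independent set, and an odd number of such vectors cannot sum to zero. So $W=\{p,p'\}$. After exchanging $p$ and $p'$ if necessary, and relabeling the cycle in the case of $\mB_2$, we have $p-p'=s$. Put $a_{n+1}=p$ and $b_{n+1}=-p'$. By Property \ref{prop:ears}(iii), the atoms in $V+\R p$ form a copy of $\mB_{n+1}$ or $\mB_{n+1}^+$. This contradicts the choice of $n$, so $V=\R^d$ and $\mP_0$ is a block. \qed

\end{document}
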